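\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{The optimal quantizer for Lasso recovery\\ when the signal norm is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the smallest error that the Lasso can attain from $M$ Gaussian measurements and a $Q$-level quantizer when the norm of the signal is not known. For signals of effective dimension $d$ in the unit ball, it is asymptotic to $(\sqrt3\pi/2)^{1/2}\sqrt{d/M}\,/(Q-Q_*)$, where $Q_*=\log^2(M/d)/(4\pi^2)$, as soon as $Q$ is slightly larger than $Q_*$. Thus not knowing the norm costs $Q_*$ levels, and the remaining levels perform as well as a Lloyd-Max quantizer with known norm. If the norm is also bounded below, the same law holds with $Q_*$ an explicit multiple of $\log(M/d)$. We also treat dithered quantizers with a fixed number $Q$ of output values. Their optimal error exceeds $\sqrt{d/M}$ by the fourth root of the $(Q-1)$-fold iterated logarithm of $M/d$, up to constants.
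\end{abstract}

\section{Introduction}\label{intro}

Let $\bx$ lie in a known convex set $K\subset\R^N$, and let $\bPhi$ be an $M\times N$ Gaussian matrix. We observe
\begin{equation}\label{model}
y_i=f((\bPhi\bx)_i),\qquad i=1,\dots,M,
\end{equation}
where $f$ is a quantizer with $Q$ levels, and estimate $\bx$ by the $K$-Lasso
\begin{equation}\label{lasso}
\text{minimize }\ \|\bPhi\bx'-\by\|_2\quad\text{subject to}\quad \bx'\in K .
\end{equation}
Which $f$ should be used, and how small can the error be?

For $\|\bx\|_2=1$, Plan and Vershynin \cite{PV} showed that \eqref{lasso} estimates $\mu\bx$, where $\mu=\E[f(g)g]$ and $g$ is standard normal. Gu, Tu, Shi, Case, Needell and Plan \cite{Gu} therefore proposed minimizing the mean squared error of $f$ under the restriction $\mu=1$. The solution is a rescaled Lloyd-Max quantizer, a design also identified by Thrampoulidis, Abbasi and Hassibi \cite{TAH}. By the Panter-Dite formula \cite{PD}, its recovery error is about $\sqrt{c_0}\,Q^{-1}\sqrt{d/M}$, where $d$ is the effective dimension of $K$ and
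\[
c_0:=\sqrt3\,\pi/2 .
\]

In practice the quantizer is built before the norm is known. The robustness bound of \cite{Gu} for norms within $\delta$ of $1$ contains a term $Q^{-2}+\delta$ that does not decrease with $M$. Melnykova and Y{\i}lmaz \cite{MY} showed that the uniform quantizer also has an error floor, even with infinitely many levels. The usual remedy is random dither \cite{XJ,DM,TR,GS}. Thrampoulidis and Rawat \cite{TR} proved, for sub-Gaussian matrices, that with dither the Lasso attains the rate $\sqrt{d/M}$ with infinitely many levels, and loses a factor $\sqrt{\log M}$ in the decay with two levels. They left other finite numbers of levels open. To our knowledge, the optimal error was not known either with or without dither.

In this paper we determine it for Gaussian matrices. For deterministic quantizers and $\alpha\le\|\bx\|_2\le1$, the optimal error is
\begin{equation}\label{law}
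(1+o(1))\,\frac{\sqrt{c_0}}{Q-Q_*}\sqrt{\frac dM},
\qquad\text{where}\quad
Q_*=\begin{cases}\log (M/d)/(2\kappa),&0<\alpha<1,\\[2pt] \log^2(M/d)/(4\pi^2),&\alpha=0,\end{cases}
\end{equation}
provided $Q-Q_*\gg\sqrt Q\log Q$ (Theorem \ref{main}). Here $\kappa=\kappa(\alpha)$ is given by elliptic integrals. With only $(1-\varepsilon)Q_*$ levels, every quantizer loses a power of $M/d$. For dithered quantizers with a fixed number $Q$ of output values, the optimal error has order $(\log^{(Q-1)}(M/d))^{1/4}\sqrt{d/M}$, where $\log^{(j)}$ is the $j$-fold logarithm (Theorem \ref{dither}).

The bias of a quantizer is the error of an approximation of $s^{-1/2}$ by an exponential sum, and we borrow three tools from that subject. They are the Blaschke product estimates of Braess and Hackbusch \cite{BH05,BH09}, the extremal construction of Gaussian quadrature rules \cite{KS}, and the link between the length of an exponential sum and the rank of a Hankel form (see \cite{BM}). The new work lies in controlling bias and variance together. We show that the two compete for the same thresholds, and that the numbers of thresholds they require add up.

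Like \cite{Gu}, we keep the decoder \eqref{lasso}, which uses no knowledge of $f$. Decoders adapted to the quantizer can estimate the norm \cite{KSW} or converge faster in $M$ \cite{CY}, and our lower bounds do not apply to them.

\section{Preliminaries and Model}\label{prelim}

\paragraph{Preliminaries}
The entries of $\bPhi$ are independent and standard normal. We write $g,g'$ for independent standard normal variables, $\phi$ for their density, and $\phi_r$ for the density of $rg$. We fix $\alpha\in[0,1)$ and put
\[
I=[\alpha,1]\setminus\{0\},\qquad S=\{r^{-2}:r\in I\},\qquad G_s(t)=e^{-st^2/2},\qquad \lambda=M/d .
\]
Positive constants $C,c$ may depend on $\alpha$ and on any parameter declared fixed. Asymptotic statements about the Lasso refer to sequences along which the integer $d$ and the ratio $\lambda$ tend to infinity.

\begin{defn}[see \cite{PV}]
The \emph{tangent cone} of $K$ at $\bx$ is $D(K,\bx)=\{\tau\bh:\tau\ge0,\ \bh\in K-\bx\}$. The \emph{local mean width} of a cone $D$ is $w(D)=\E\sup\{\langle\bg,\bh\rangle:\bh\in D,\ \|\bh\|_2\le1\}$, where $\bg$ is a standard normal vector.
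\end{defn}

Let $\mathbf K(k)=\int_0^1((1-t^2)(1-k^2t^2))^{-1/2}dt$, and define
\[
L(m)=\begin{cases}\kappa m,&\alpha>0,\\ \pi\sqrt m,&\alpha=0,\end{cases}
\qquad\qquad
\kappa=\frac{2\pi\,\mathbf K(\alpha^2)}{\mathbf K(\sqrt{1-\alpha^4})}.
\]
The number $Q_*$ in \eqref{law} is the solution of $e^{-L(Q_*)}=\lambda^{-1/2}$. By a \emph{Blaschke product of degree $n$} we mean $B(z)=\prod_{k=1}^n\frac{z-s_k}{z+s_k}$ with all $s_k>0$. The following facts are classical.

\begin{thm}\label{zolo}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] Some $B$ of degree $2m$ with distinct zeros satisfies $\sup_{s\in S}s^{-1/2}|B(s)|\le Ce^{-L(m)}$.
\item[(b)] Every $B$ of degree at most $m$ satisfies $\sup_{s\in S}s^{-1/4}|B(s)|\ge ce^{-L(m)/2}$.
\end{enumerate}
\end{thm}

For $\alpha>0$, the least value of $\max_S|B|$ in degree $n$ is the square root of the Zolotarev number of $S$ and $-S$ \cite[\S\S50--51]{Akh}. This value lies between $e^{-\kappa n/2}$ and $2e^{-\kappa n/2}$ \cite[(3.1) and Cor.~3.2]{BT}. For $\alpha=0$, part (a) is the case $x=1/s$, $\beta=1/2$ of Ganelius' lemma \cite{Gan,JH}: for $\beta>0$ there are distinct $x_1,\dots,x_n\in(0,1)$ with $x^\beta\prod_k|\frac{x-x_k}{x+x_k}|\le C_\beta e^{-\pi\sqrt{\beta n}}$ on $[0,1]$. Part (b) follows by an argument of Newman \cite{New}. Indeed, $-\int_0^\infty\log|B(s)|\frac{ds}s\le m\pi^2/2$, and a bound $s^{-1/4}|B(s)|\le e^{-\ell}$ on $[1,\infty)$ makes this integral at least $2\ell^2$.

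We also use the sector $\Gamma_n=\{z:\re z>|z|/(n+1)\}$. On its boundary each factor of $B$ has squared modulus at least $n/(n+2)$. Hence
\begin{equation}\label{sector}
|B|\ge 1/e\quad\text{on }\partial\Gamma_n\qquad\text{if $B$ has degree $n$.}
\end{equation}

\paragraph{Model}
A \emph{$Q$-level quantizer} is a real step function $f$ with at most $Q-1$ jumps, whose locations are its \emph{thresholds}. It need not be odd or monotone. A \emph{dithered quantizer with $Q$ values} is any measurable function $f(t,\xi)$ that takes at most $Q$ real values. It is applied in \eqref{model} with i.i.d.\ variables $\xi_i$ of any law, independent of $\bPhi$; we suppress $\xi$ from the notation.

The \emph{recovery error} $\Err(f)$ is the infimum of all $\epsilon$ with the following property. For every $N$, every closed convex $K\subset\R^N$, and every $\bx\in K$ with $\|\bx\|_2\in I$ and $w(D(K,\bx))^2\le d$, with probability at least $0.99$ all solutions of \eqref{lasso} satisfy $\|\bx'-\bx\|_2\le\epsilon$. Thus, as in \cite{Gu}, one quantizer must serve all structures $K$. We write $\Err_Q$ and $\Err_Q^{\rm dith}$ for the infimum of $\Err(f)$ over the two classes of quantizers.

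The bias and the worst mean squared error of $f$ are defined by
\[
\mu_f(r)=\E[f(rg)g],\qquad b(f)=\sup_{r\in I}|\mu_f(r)-r|,\qquad \sigma(f)^2=\sup_{r\in I}\E(f(rg)-rg)^2 .
\]
The single restriction $\mu=1$ of \cite{Gu} is now replaced by the requirement that $b(f)$ be small. For a $Q$-level quantizer, integration by parts gives
\begin{equation}\label{quad}
\sqrt{2\pi}\,(\mu_f(r)-r)=\int G_s\,df-\int G_s\,dt,\qquad s=r^{-2}.
\end{equation}
So the jumps of $f$ must form an accurate quadrature rule for all the Gaussians $G_s$, $s\in S$.

\section{Theoretical Results}\label{results}

\subsection{Recovery error in terms of bias and variance}

The two lemmas of this subsection hold for both classes of quantizers. The first is the argument of \cite{PV} with attention to the leading constant.

\begin{lem}\label{lassolem}
Let $r=\|\bx\|_2$, $\bg=\bPhi\bx/r$ and $\bz=\by-\bPhi\bx$. The following hold with probability $1-o(1)$, with all $o(1)$ terms depending only on $d$ and $\lambda$.
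\begin{enumerate}
\item[(a)] If $K\ni\bx$ is closed and convex and $w(D(K,\bx))^2\le d$, then
\[
\|\bx'-\bx\|_2\le(1+o(1))\big(\sqrt d\,\|\bz\|_2+|\langle\bg,\bz\rangle|\big)/M .
\]
\item[(b)] If $K=\R^d$, then $\|\bx'-\bx\|_2\ge(1-o(1))\max\{\sqrt d\,\|\bz\|_2,|\langle\bg,\bz\rangle|\}/M$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P$ be the projection onto $\bx^\perp$. Since $\bPhi P$ is independent of $(\bg,\bz)$, we can write $\bPhi^T\bz=\langle\bg,\bz\rangle\bx/r+\|\bz\|_2P\bg'$ with $\bg'$ standard normal. Put $\bh=\bx'-\bx\in D(K,\bx)$.

(a) First-order optimality gives $\|\bPhi\bh\|_2^2\le\langle\bPhi^T\bz,\bh\rangle$. By Gordon's theorem \cite{Gor}, $\|\bPhi\bh\|_2\ge(\sqrt{M-1}-\sqrt d-u)\|\bh\|_2$ on the whole cone with probability at least $1-e^{-u^2/2}$. By Jensen's inequality and Gaussian concentration, $\langle P\bg',\bh\rangle\le(\sqrt d+u)\|\bh\|_2$ on the cone with the same probability. Take $u=d^{1/4}$.

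(b) Here $\bh=(\bPhi^T\bPhi)^{-1}\bPhi^T\bz$. With probability $1-o(1)$ we have $\|\bPhi\|^2=(1+o(1))M$ and $\|P\bg'\|_2^2=(1+o(1))d$.
\end{proof}

Rare large outputs can affect $b(f)$ and $\sigma(f)$ without affecting $\Err(f)$. We remove them by clipping, which increases neither the number of thresholds nor the number of values.

\begin{lem}\label{clip}
Let $v\ge\lambda^{-1/4}$ and $\Err(f)<v/\sqrt\lambda$. Let $\tilde f$ be $f$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=3v\sqrt M$. For large $d$ and $\lambda$,
\[
\sigma(\tilde f)\le Cv,\qquad b(\tilde f)\le Cv\sqrt{(\log\lambda)/\lambda}.
\]
Moreover, for each $r\in I$, the quantizers $f$ and $\tilde f$ produce the same $\by$ with probability at least $0.97$.
\end{lem}

\begin{proof}
Let $\ell=2\sqrt{\log M}$, so that $\ell/\sqrt M\le2\sqrt{(\log\lambda)/\lambda}\le v$. Fix $r\in I$. Since $w(\R^d)^2\le d$, Lemma \ref{lassolem}(b) shows that with probability at least $0.97$,
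\[
\|\bz\|_2\le2v\sqrt M,\qquad|\langle\bg,\bz\rangle|\le2vM/\sqrt\lambda,\qquad\max_i|g_i|\le\ell .
\]
On this event nothing is clipped. Put $\zeta_i=(\tilde f(rg_i)-rg_i)\one\{|g_i|\le\ell\}$, $X=\sum\zeta_i^2$ and $Y=\sum\zeta_ig_i$. As $|\zeta_i|\le2\Lambda$, we have $\operatorname{Var}X\le4\Lambda^2\E X$ and $\operatorname{Var}Y\le\ell^2\E X$. A variable is within two standard deviations of its mean with probability at least $3/4$. Hence $\E X\le\Lambda^2+4\Lambda\sqrt{\E X}$, which gives $\E X\le18\Lambda^2$. In the same way $|\E Y|\le2vM/\sqrt\lambda+9\ell\Lambda$. Divide both bounds by $M$. Finally, the event $|g|>\ell$ contributes at most $C\Lambda^2/M^2$ to the mean squared error and $C\Lambda\ell/M^2$ to the bias.
\end{proof}

\subsection{Optimal quantization with the restriction $\mu_f(r)\approx r$}

For $T>1$ let $U_T=\{t:1/T\le|t|\le T\}$. We first show that on $U_T$ the functions $G_s$ have bandwidth $O(\sqrt n)$, up to an error $e^{-L(n)}$. The filter is the Gaussian-windowed sinc kernel of sampling theory.

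\begin{lem}\label{lowpass}
Fix $T>1$. For every $n\ge1$ there is an even Schwartz function $\psi$ such that
\begin{enumerate}
\item[(a)] $|(G_s-\psi*G_s)'|\le e^{-L(n)}$ on $U_T$ for all real $s$ with $0<s\le\sup S$;
\item[(b)] $\|\psi'*p\|_2\le C\sqrt n\,\|p\|_2$ for all $p\in L^2(\R)$;
\item[(c)] $\int_H|\psi^{(j)}|\le Cn^{j/2}\log(2n)$ for $j=1,2$ and every interval $H$ of length $2T$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Omega=A\sqrt n$ with $A$ a large constant. Let $\omega=1$ if $\alpha>0$ and $\omega=\Omega$ if $\alpha=0$. Take
\[
\psi(t)=\frac{\sin\Omega t}{\pi t}\,G_\omega(t),\qquad\text{so that}\qquad
\hat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt=\Prob(|\xi+\sqrt\omega g|\le\Omega).
\]
Markov's inequality for $|\xi|>2\Omega$ shows that $|\xi\hat\psi(\xi)|\le2\Omega$ everywhere, which gives (b). The bound $|\psi^{(j)}(t)|\le C\Omega^{j+1}/(1+\Omega|t|)$ gives (c). Since $G_s(t)=\E e^{it\sqrt sg'}$,
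\[
|(G_s-\psi*G_s)'|\le\E\big[\sqrt s\,|g'|\,\one\{|\sqrt sg'+\sqrt\omega g|>\Omega\}\big]\le\sqrt s\,e^{-\Omega^2/(4(s+\omega))}.
\]
For large $A$ this proves (a) when $\alpha>0$, and also when $\alpha=0$ and $s\le\Omega$. Now let $\alpha=0$, $s>\Omega$ and $t\in U_T$. Then $|G_s'(t)|\le2Te^{-\Omega/(4T^2)}$. Also $|\psi'|\le C\Omega^2G_{\Omega/2}$ and $G_s\le G_{\Omega/2}$, so $|\psi'*G_s(t)|\le C\Omega^2e^{-\Omega/(8T^2)}$. Again (a) follows for large $A$.
\end{proof}

Next we give a Gaussian quadrature rule that preserves mass locally. Each node pays for two moments, and each local constraint costs one more node.

\begin{lem}\label{gauss}
Let $\nu_c$ be a finite, positive, absolutely continuous measure on $[0,J]$. Cut $[0,J]$ into closed intervals $H_1,\dots,H_p$, and let $s_1,\dots,s_{2m}>0$ be distinct. Then there are positive measures $\nu_j$ on $H_j$ of mass $\nu_c(H_j)$ such that $\nu=\sum_j\nu_j$ is supported on at most $m+p+1$ points and
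\[
\int G_{s_k}\,d\nu=\int G_{s_k}\,d\nu_c,\qquad k=1,\dots,2m .
\]
\end{lem}

\begin{proof}
Choose one more exponent $s_0>0$, distinct from the others. As the $\nu_j$ range over positive measures with the prescribed supports and masses, the vector $(\int G_{s_k}d\nu)_{k=0}^{2m}$ ranges over a compact convex set. Start at the vector of $\nu_c$ and increase coordinate $0$ as far as possible. We reach a boundary point, represented by some $\nu$ with the required moments.

A supporting hyperplane at this point gives a nonzero $P=\sum_{k=0}^{2m}c_kG_{s_k}$ such that $\nu$ minimizes $\int P\,d\nu$ among all these measures. So $\nu_j$ is supported on the minimizers of $P$ in $H_j$. Each minimizer is one of the $p+1$ endpoints or a local minimum of $P$ in $(0,\infty)$. The function $P'(t)/t$ is a nonzero sum of at most $2m+1$ real exponentials in $t^2$, so it has at most $2m$ positive zeros. Any two local minima are separated by a local maximum, so there are at most $m$ of them.
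\end{proof}

\begin{prop}\label{upper}
Fix $\varepsilon\in(0,1/2)$. Let $Q=m+J$ with $m\ge1$ and $J/(\sqrt Q\log Q)\to\infty$. For large $Q$ there is a nondecreasing $Q$-level quantizer $f$ with
\[
b(f)\le C\sqrt Q\,e^{-L(m)},\qquad \sigma(f)\le\frac{\sqrt{c_0}+C_0\varepsilon}{J},\qquad |f(t)-t|\le\frac{C(1+t^2)}{J}\ \text{ a.e.},
\]
where $C_0$ is an absolute constant.
\end{prop}

\begin{proof}
Let $T=8/\varepsilon^2$, $U=U_T$ and $n=2\lfloor(1-\varepsilon)J/2\rfloor$.

\emph{Step 1: a Panter-Dite quantizer on $U$.} Cut each half of $U$ into $n/2$ intervals on which $\phi^{1/3}$ has equal integrals. For $t\in U$ let $\rho(t)$ be the midpoint of the interval containing $t$, minus $t$. Put $\rho=0$ off $U$. Then $\rho$ is odd and $|\rho|\le C/J$. Its primitive $\rho_1(t)=\int_{-\infty}^t\rho$ is supported in $U$, and $|\rho_1|\le C/J^2$. Moreover $d\rho=\nu_a-\one_U\,dt$, where $\nu_a$ is a positive measure with $n+2$ atoms.

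Let $W=\int_\R\phi^{1/3}$, so that $W^3/12=c_0$. The interval containing $t$ has length at most $(1+o(1))W\phi(t)^{-1/3}/n$. The densities $\phi_r$, $0<r\le1$, are uniformly Lipschitz on $U$. Hence, uniformly in $r$,
\begin{equation}\label{pdupper}
\E\rho(rg)^2\le\frac{W^2}{12n^2}\,\E\big[\phi(rg)^{-2/3}\big]+o(n^{-2})\le\frac{c_0+o(1)}{n^2}.
\end{equation}

\emph{Step 2: removing its bias.} Take $\psi$ from Lemma \ref{lowpass} with parameter $Q$. We have $\psi*\rho=\psi'*\rho_1$, so part (c) gives
\[
\|\psi*\rho\|_\infty\le\frac{C\sqrt Q\log Q}{J^2}=o(1/J),\qquad
\delta:=\|(\psi*\rho)'\|_\infty\le\frac{CQ\log Q}{J^2}=o(1).
\]
Define the odd function $f_0(t)=t+(1-\delta)(\rho-\psi*\rho)(t)$. By part (a), for $s\in S$,
\begin{equation}\label{f0bias}
\Big|\int G_s\,df_0-\int G_s\,dt\Big|\le\Big|\int(G_s-\psi*G_s)'\rho\,dt\Big|\le e^{-L(Q)}.
\end{equation}
Also $df_0=(1-\delta)\nu_a+u\,dt$, where $u=1-(1-\delta)(\one_U+(\psi*\rho)')$. The function $u$ is even, $0\le u\le2$ everywhere, and $u\le2\delta$ on $U$.

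\emph{Step 3: discretizing the continuous part.} Let $\nu_c=2u\,dt$ on $[0,J]$. We cut $[0,J]$ in three ways.
\begin{itemize}
\item Cut $[0,T]$ into intervals of $\nu_c$-mass at most $\varepsilon/J$. Since $\nu_c[0,T]\le4/T+4\delta T$, at most $\varepsilon J/2+o(J)$ intervals are needed.
\item Cut $[T,J]$ at the points $J/j$, $1\le j\le J/T$. An interval containing $t$ then has length at most $2t^2/J$ and mass at most $8t^2/J$.
\item Cut also at all powers of $2$ in $[\theta,J]$, where $\theta=2^{-\lceil5\sqrt Q\rceil}\le e^{-\pi\sqrt Q}$.
\end{itemize}
For large $Q$ there are $p\le3\varepsilon J/4$ intervals in all. Let $B$ be given by Theorem \ref{zolo}(a), and let $\nu$ be given by Lemma \ref{gauss} with the zeros of $B$ as exponents.

The entire function $E(z)=\int G_z\,d(\nu-\nu_c)$ vanishes at these zeros. Because of the dyadic cuts, both measures give $[0,t]$ mass at most $8t+4\theta$. Hence $|E(z)|\le C((\re z)^{-1/2}+\theta)$ for $\re z>0$, and so
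\[
|E(z)|\le C\sqrt Q\,|z^{-1/2}+\theta|\qquad\text{on }\Gamma_{2m}.
\]
The function $E(z)/((z^{-1/2}+\theta)B(z))$ is therefore analytic and bounded in $\Gamma_{2m}$. By \eqref{sector} and the Phragm\'en-Lindel\"of principle, its modulus is at most $C\sqrt Q$. Thus
\begin{equation}\label{Ebound}
|E(s)|\le C\sqrt Q\,(s^{-1/2}+\theta)|B(s)|\le C\sqrt Q\,e^{-L(m)},\qquad s\in S.
\end{equation}
In the last step we used $\theta\le s^{-1/2}/\alpha$ if $\alpha>0$, and $\theta|B(s)|\le\theta\le e^{-L(m)}$ if $\alpha=0$.

\emph{Step 4: distributing the nodes between the two half-lines.} Go through the atoms of $\nu$ from left to right. Assign each to whichever of two classes, $+$ or $-$, currently has less mass. Let $F_\pm(t)$ be the mass of class $\pm$ in $[0,t]$, and define
\[
f(\pm t)=\pm\big(F_\pm(t)+(1-\delta)\nu_a[0,t]\big)\quad\text{for }t>0,\qquad f(0)=f(0+).
\]
This is a nondecreasing step function with at most $(n+2)+(m+p+1)\le Q-1$ jumps. Since $G_s$ is even,
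\[
\int G_s\,df=\int G_s\,df_0+E(s)-\int_{|t|>J}G_su\,dt .
\]
The last integral is at most $Ce^{-J^2/2}\le Ce^{-L(Q)}$. So \eqref{quad}, \eqref{f0bias} and \eqref{Ebound} give the bound on $b(f)$.

Let $\Delta(t)$ be the largest mass of an interval of Step 3 that meets $[0,t]$. Every atom of $\nu$ in $[0,t]$ has mass at most $2\Delta(t)$, so $|F_+(t)-F_-(t)|\le2\Delta(t)$. Also $|\nu[0,t]-\nu_c[0,t]|\le\Delta(t)$. Hence $|F_\pm(t)-\frac12\nu_c[0,t]|\le\frac32\Delta(t)$. For $t>J$, the omitted part of $f_0$ is $\int_J^tu\le2t^2/J$. Altogether, for almost every $t$,
\[
|f(t)-t|\le|\rho(t)|+\frac{2\varepsilon}J+\frac{14t^2}{J}\,\one\{|t|>T\}.
\]
Together with \eqref{pdupper} and Minkowski's inequality, this gives the other two claims.
\end{proof}

\subsection{The cost of the restriction}

We now prove a converse. A bias of about $e^{-L(m)}$ requires $m$ thresholds. If the mean squared error is also small, nearly $m$ thresholds must lie outside $U_T$, where they do almost nothing to reduce it.

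\begin{prop}\label{lower}
Fix $T>1$. There are $c,C>0$ such that the following holds for all $m\ge1$ and all $Q$. Let $f$ be a $Q$-level quantizer with $b(f)\le cm^{-4}e^{-L(m)}$.
\begin{enumerate}
\item[(a)] The quantizer $f$ has at least $m$ thresholds.
\item[(b)] If also $\int_{U_T}(f(t)-t)^2dt\le1/m$, then the thresholds of $f$ outside $U_T$ have at least $m-C\sqrt m$ distinct absolute values.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: a space of test functions.} Choose $s_1,\dots,s_m\in S$ to maximize
\[
\prod_ks_k^{-1/4}\prod_{k<l}\Big|\frac{s_k-s_l}{s_k+s_l}\Big|.
\]
The maximum is attained, at distinct points. Let $B$ be the Blaschke product with these zeros, and let $B_k$ be $B$ without its $k$th factor. The point $s_k$ maximizes $s^{-1/4}|B_k(s)|$ on $S$, so Theorem \ref{zolo}(b) gives
\begin{equation}\label{fekete}
s_k^{-1/4}|B_k(s_k)|\ge ce^{-L(m)/2}.
\end{equation}
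Let $V$ be the $m$-dimensional real space of even functions $p=\sum_kc_kG_{s_k/2}$. We claim that for $p\in V$,
\begin{equation}\label{test}
\sum_k|c_k|\le Cm^2e^{L(m)/2}\|p\|_2,\qquad \|p'\|_{L^2(U_T)}\le C\sqrt m\,\|p\|_2 .
\end{equation}

For $\re z>0$ we have
\[
R(z):=\sum_k\frac{c_k}{z+s_k}=\int_0^\infty p(t)\,e^{-zt^2/4}\,\frac t2\,dt,
\]
so $|R(z)|\le C\|p\|_2(\re z)^{-3/4}$ by Cauchy-Schwarz. The function $(-z)^{3/4}R(z)/B(z)$ is analytic outside $\overline{\Gamma}_m$, because $1/B$ cancels the poles of $R$. It tends to zero at $0$ and at $\infty$. By \eqref{sector}, its modulus on $\partial\Gamma_m$ is at most $Cm^{3/4}\|p\|_2$. The maximum principle at $z=-s_k$ now gives
\[
\tfrac12\,|c_k|\,s_k^{-1/4}|B_k(s_k)|\le Cm^{3/4}\|p\|_2 .
\]
With \eqref{fekete}, this proves the first bound in \eqref{test}. For the second, take $\psi$ from Lemma \ref{lowpass} with parameter $m$. On $U_T$ we have $|p'-\psi'*p|\le e^{-L(m)}\sum|c_k|\le C\|p\|_2$, and Lemma \ref{lowpass}(b) bounds $\psi'*p$.

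\emph{Step 2: counting all thresholds.} We have $p^2=\sum_{k,l}c_kc_lG_{(s_k+s_l)/2}$, and $(s_k+s_l)/2\in S$. If the constant $c$ in the hypothesis is small, \eqref{quad} and \eqref{test} give
\begin{equation}\label{positive}
\int p^2\,df\ge\|p\|_2^2-\sqrt{2\pi}\,b(f)\Big(\sum_k|c_k|\Big)^2\ge\tfrac12\|p\|_2^2,\qquad p\in V.
\end{equation}
So no nonzero $p\in V$ vanishes at all thresholds. This proves (a).

\emph{Step 3: counting thresholds outside $U_T$.} Let $h=\gamma/\sqrt m$, with $\gamma\in(0,1)$ to be chosen. Cut $U_T$ into intervals $H$ with $|H|\le h$ and $\int_H(f-t)^2\le h/m$. At most $C/h$ endpoints are needed. Suppose that $p\in V$ vanishes at these endpoints and at all thresholds outside $U_T$. Then $\sup_H|p|\le\sqrt h\,\|p'\|_{L^2(H)}$. Integrating by parts on each $H$ and using \eqref{test},
\[
\int p^2\,df=\sum_H\int_H\big(p^2-2pp'\,(f-t)\big)\,dt
\le\Big(h^2+\frac{2h}{\sqrt m}\Big)\|p'\|_{L^2(U_T)}^2\le C\gamma\|p\|_2^2 .
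\]
For a small constant $\gamma$, \eqref{positive} forces $p=0$. So we have imposed at least $m$ linear conditions on $V$. Since $p$ is even, thresholds with the same absolute value impose the same condition. This proves (b).
\end{proof}

\subsection{The optimal recovery error}

\begin{thm}\label{main}
Fix $\alpha\in[0,1)$, and let $d\to\infty$ and $\lambda=M/d\to\infty$. Define $Q_*$ by \eqref{law}.
\begin{enumerate}
\item[(i)] If $(Q-Q_*)/(\sqrt Q\log Q)\to+\infty$, then
\[
\Err_Q=(1+o(1))\,\Big(\frac{\sqrt3\,\pi}{2}\Big)^{1/2}\frac{1}{Q-Q_*}\sqrt{\frac dM}.
\]
Nondecreasing quantizers attain this asymptotic value.
\item[(ii)] If $Q\to\infty$ and $Q\le Q_*$, then $\Err_Q=\lambda^{o(1)}e^{-L(Q)}$.
\end{enumerate}
\end{thm}

\begin{proof}
In (i), write $J_*=Q-Q_*$. We will use that $L'\ge c/\sqrt Q$ on $(0,Q]$ and that $\log\lambda\le CQ$. Let $A$ be a large constant.

\emph{Upper bound in (i).} Fix $\varepsilon$, and apply Proposition \ref{upper} with $m=\lceil Q_*+A\sqrt Q\log Q\rceil$. Then $J=(1-o(1))J_*$ and $e^{-L(m)}\le Q^{-2}\lambda^{-1/2}$, so $b(f)=o(\lambda^{-1/2}/J)$. The pointwise bound on $f$ gives $\E z_i^4\le C/J^4$ and $\E z_i^2g_i^2\le C/J^2$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $r\in I$,
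\[
\frac{\|\bz\|_2^2}M\le\sigma(f)^2+o(J^{-2}),\qquad
\frac{|\langle\bg,\bz\rangle|}M\le b(f)+\frac{d^{1/4}}{J\sqrt M}=o(\lambda^{-1/2}/J).
\]
Apply Lemma \ref{lassolem}(a), and then let $\varepsilon\to0$.

\emph{Lower bound in (i).} Fix $T>1$, and let $f$ be a $Q$-level quantizer. We may assume that $\Err(f)<v/\sqrt\lambda$ with $v=\sqrt{c_0}/J_*$. We claim that some quantizer $\tilde f$ has at most $(1+o(1))J_*$ thresholds in $U_T$ and, for $r=1$, produces the same $\by$ as $f$ with probability at least $0.97$.

Put $m=\lfloor Q_*-A\sqrt Q\log Q\rfloor$. If $m<1$ or $Q>\log^3\lambda$, then $Q=(1+o(1))J_*$ and we take $\tilde f=f$. Otherwise $v\ge\lambda^{-1/4}$, and Lemma \ref{clip} gives $\tilde f$ with
\[
b(\tilde f)\le C\sqrt Q\,e^{-L(Q_*)}\le cm^{-4}e^{-L(m)},\qquad
\int_{U_T}(\tilde f-t)^2\le\frac{\sigma(\tilde f)^2}{\phi(T)}\le\frac C{J_*^2}\le\frac1m .
\]
By Proposition \ref{lower}(b), $\tilde f$ has at most $Q-m+C\sqrt m=(1+o(1))J_*$ thresholds in $U_T$. This proves the claim.

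Let $a=T^2/J_*$. Cut $U_T$ at the thresholds of $\tilde f$ and along a grid of spacing $2a$. This gives $n\le(1+1/T+o(1))J_*$ intervals $H$, each of length at most $2a$. As $\tilde f$ is constant on $H$, we have $\int_H\min\{(\tilde f-t)^2,a^2\}\,dt\ge|H|^3/12$. By H\"older's inequality, and since $a\to0$,
\[
\E\min\{(\tilde f(g)-g)^2,a^2\}\ge\frac1{12}\sum_H|H|^3\min_H\phi
\ge\frac{1-o(1)}{12n^2}\Big(\int_{U_T}\phi^{1/3}\Big)^3 .
\]
The truncated variable is at most $T^4/J_*^2$. So its average over $M$ samples is within $o(J_*^{-2})$ of its mean with probability $1-o(1)$. Lemma \ref{lassolem}(b) with $r=1$ now yields
\[
\lambda J_*^2\,\Err(f)^2\ge\frac{1-o(1)}{12(1+1/T)^2}\Big(\int_{U_T}\phi^{1/3}\Big)^3,
\]
uniformly in $f$. As $T\to\infty$, the limit of the right side tends to $c_0$.

\emph{Proof of (ii).} Here $Q=\lambda^{o(1)}$ and $e^{-L(Q)}\ge\lambda^{-1/2}$. For the upper bound, argue as in (i) with $J=\lceil\sqrt Q\log^2Q\rceil$, for which $L(Q-J)=L(Q)-o(\log\lambda)$. For the lower bound, take any $v>\max\{\sqrt\lambda\,\Err(f),\lambda^{-1/4}\}$. The clipped quantizer has fewer than $Q$ thresholds. So Lemma \ref{clip} and Proposition \ref{lower}(a) give
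\[
cQ^{-4}e^{-L(Q)}\le b(\tilde f)\le Cv\sqrt{(\log\lambda)/\lambda}.
\]
In particular $v\ge\lambda^{-o(1)}$, so the maximum above is its first entry, and the claim follows.
\end{proof}

Part (ii) involves only the bias. It reflects the rate at which exponential sums approximate $s^{-1/2}$ (compare \cite{BH09}), and we include it to show that $Q_*$ is a true threshold.

\begin{rmk}[Comparison with earlier designs]
The Lloyd-Max quantizer has bias of order $Q^{-2}$ at $r=1$ \cite{Gu}. The uniform quantizer with step $\Delta$ has worst bias of order $\Delta$ on the unit ball \cite{MY}. Both therefore need a power of $\lambda$ levels to reach the error $\lambda^{-1/2}$ on the ball, whereas $(1+o(1))\log^2\lambda/(4\pi^2)$ levels are necessary and sufficient. The bounds in \cite{Gu} display the factor $Q^{-2}$ in front of $\sqrt{d/M}$, because a variance is substituted there for a standard deviation. The last part of our lower bound uses only $r=1$, and shows that $Q^{-1}$ is best possible even when the norm is known.
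\end{rmk}

\begin{rmk}[Symmetry]
Proposition \ref{lower}(b) counts absolute values. So an odd quantizer whose error has the optimal order must place $2Q_*-o(J_*)$ thresholds outside $U_T$. When $Q/Q_*$ tends to a finite limit greater than one, odd quantizers are therefore strictly suboptimal.
\end{rmk}

\subsection{Dithered quantization}

Dither removes the error floor, but a finite alphabet still has a cost. The reason is that a bounded function cannot have very small bias.

\begin{lem}\label{bounded}
Fix $0<r_1<r_2\le1$. If $F$ is measurable and $|F|\le a$, then
\[
\sup_{r_1\le r\le r_2}|\mu_F(r)-r|\ge e^{-C(1+a^2)}.
\]
\end{lem}

\begin{proof}
Call the supremum $\beta$; we may assume $\beta<1$. Put $s_0=(2a+2)^{-2}$ and
\[
\Psi(s)=\frac{s_0^{3/2}}4\Big(\frac1{\sqrt{2\pi}}\int tF(t)G_s(t)\,dt-s^{-3/2}\Big).
\]
For $s=r^{-2}$ the bracket equals $(\mu_F(r)-r)/s$. On the half-plane $\re s>s_0/2$ the function $\Psi$ is analytic and $|\Psi|\le1$. On $\Sigma=[r_2^{-2},r_1^{-2}]$ we have $|\Psi|\le\beta$. Since $|\mu_F|\le a$, we also have $|\Psi(s_0)|\ge1/8$.

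The Green potential $\int_\Sigma\log\big|\frac{s+\zeta-s_0}{s-\zeta}\big|\,d\zeta$ of this half-plane is bounded by $C$, and at $s=s_0$ it is at least $cs_0$. So the harmonic measure of $\Sigma$ at $s_0$ is at least $cs_0$. The two-constants theorem gives $1/8\le\beta^{cs_0}$.
\end{proof}

\begin{thm}\label{dither}
Fix $\alpha\in[0,1)$ and $Q\ge2$. For all large $d$ and $\lambda=M/d$,
\[
c\,\big(\log^{(Q-1)}\lambda\big)^{1/4}\sqrt{\frac dM}\ \le\ \Err_Q^{\rm dith}\ \le\ C\,\big(\log^{(Q-1)}\lambda\big)^{1/4}\sqrt{\frac dM}.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Use the values $0<a_1<\dots<a_{Q-1}$, where $a_{Q-1}=4\sqrt{\log\lambda}$ and $a_j=4\sqrt{\log a_{j+1}}$. Then $a_1^2\le C\log^{(Q-1)}\lambda$. Let $f(t)$ be the unbiased random rounding of $\min\{2t_+,a_{Q-1}\}$ to the two neighboring values. Since $\E[2(rg)_+g]=r$,
\[
b(f)\le\E\big[2g^2\,\one\{2g>a_{Q-1}\}\big]\le C/\lambda .
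\]
For fixed $t$ we have $\E f(t)^2\le2|t|\big(a_1+\sum_{j\ge2}a_j\one\{2t>a_{j-1}\}\big)$. Also $\Prob(2g>a_{j-1})\le a_j^{-2}$. So Cauchy-Schwarz gives $\E[z_i^2(1+g_i^2)]\le Ca_1$ for all $r\le1$. By the inequalities of Markov and Chebyshev and Lemma \ref{lassolem}(a), $\Err(f)\le C\sqrt{a_1/\lambda}$.

\emph{Lower bound.} Suppose that $\Err(f)<v/\sqrt\lambda$ with $1\le v\le\log\lambda$. It suffices to show that $v^4\ge c\log^{(Q-1)}\lambda$. Take $\tilde f$ from Lemma \ref{clip}. Its value of least modulus is $O(v)$, because $\E\tilde f(g)^2\le Cv^2$. Subtracting this value does not change $\mu_{\tilde f}$. We obtain a dithered quantizer $f_1$ that has $0$ among its values, with
\[
\E f_1(g)^2\le Cv^2,\qquad b(f_1)\le\lambda^{-1/4}.
\]
Let $0=a_0<a_1<\dots<a_q$ be the moduli of its values, so $q\le Q-1$, and put $a_{q+1}=\infty$.

Fix $[r_1,r_2]\subset(\alpha,1)$. For $r$ in this interval, $|t|\phi_r(t)/r\le C\phi(t)$. Hence
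\[
\E\big[|f_1(rg)g|\,\one\{|f_1(rg)|>a_j\}\big]\le C\,\E f_1(g)^2/a_{j+1}\le Cv^2/a_{j+1}.
\]
Apply Lemma \ref{bounded} to $F(t)=\E_\xi[f_1(t)\one\{|f_1(t)|\le a_j\}]$. This gives
\[
\lambda^{-1/4}+Cv^2/a_{j+1}\ge e^{-C(1+a_j^2)},\qquad 0\le j\le q .
\]
So for each $j$, either $\log\lambda\le C(1+a_j^2)$ or $a_{j+1}\le Cv^2e^{Ca_j^2}$. The first alternative holds for $j=q$. For large $\lambda$ it fails for $j=0$, so $a_1\le Cv^2$.

Put $X_1=C'v^4$ and $X_{j+1}=e^{C'X_j}$, with $C'$ a large constant. By induction, $a_j^2\le X_j$ up to the first index $j$ at which the first alternative holds. For that index, $\lambda\le X_{j+1}\le X_Q$. Taking logarithms $Q-1$ times gives $\log^{(Q-1)}\lambda\le2C'X_1\le Cv^4$.
\end{proof}

\begin{rmk}[Comparison with one-bit dithering]
For a symmetric alphabet $\{\pm a\}$, as used in \cite{TR}, we have $\sigma\ge a-1$. Lemmas \ref{clip} and \ref{bounded} then show that a loss of $\sqrt{\log\lambda}$ is unavoidable, whatever the law of the dither. The alphabet $\{0,a\}$ reduces the loss to $(\log\lambda)^{1/4}$, and no two-letter alphabet does better.
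\end{rmk}

\section{Conclusion}

We have determined the optimal error in the quantizer design problem of \cite{Gu} without assuming that the signal norm is known. A deterministic quantizer must spend $Q_*$ levels on removing the bias, and the other $Q-Q_*$ levels attain the Panter-Dite constant. With dither, each additional output value replaces the logarithm in the loss by its own logarithm, but no fixed number of values gives the rate $\sqrt{d/M}$. We have not determined the exact order of the error in the window $Q-Q_*=O(\sqrt Q\log Q)$, or the leading constant in the dithered case.

\end{document}
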